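# Minimal penalties for distributed order estimation of continuous-time stochastic systems under feedback

Claude

*Autonomous unpublished manuscript*

**Abstract** In this paper, we ask how small the penalty $(p+q)\xi(t)$ in the local information criterion of Zhu, Liu and Hu can be, and whether their known upper bound on the order can be removed. We consider persistently exciting signals of polynomial growth, the standard least squares initialization, and diffusion intervals bounded above and below. Without any bound on the order, $\xi(t)=t^\alpha$ is strongly consistent for $1/2<\alpha<1$. For $0<\alpha<1/2$ and every non-explosive plant, a feedback of bounded average power at one sensor makes the order estimates of all sensors unbounded. For such plants and a sufficiently large search bound $U\le t^{1/2-c}$, the minimal $\xi(t)$ is of order $U\log t$. For one sensor, no autoregressive part and bounded average power, the worst-case overfitting gain of order $d$ has the exact growth rate $2\lfloor (d-1)^2/4\rfloor\log t$. Consequently, BIC can fail when the true order is 2 and the known bound is 3.

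**Keywords** Stochastic differential equations · Sensor networks · Distributed order estimation · Minimal penalty · Feedback

## 1 Introduction

An information criterion selects the order of a system by charging a price $\xi(t)$ for each parameter. A low price detects weak dynamics sooner, but it must exceed what a redundant parameter can gain by fitting noise. For continuous-time systems over sensor networks, Zhu, Liu and Hu [1] combined such a criterion with diffusion least squares [2]. They proved strong consistency when the order has a known upper bound and $\xi$ dominates the logarithm of the regressor energy. They suggested $\xi(t)=t^\alpha$, $0<\alpha<1$, for well-excited signals, and left the case of an unknown upper bound open.

In discrete time, the penalties $c\log\log t$ [3] and $\log t$ (BIC, [4]) are classical. Feedback systems and nonstationary regressions were treated in [5–7]. Growing search ranges were analyzed by Huang and Guo [8], and over networks by Gan and Liu [9]. Minimal penalties for Markov chains and mixtures were studied in [10, 11].

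The closest lower bounds concern adaptive regression. Lai and Wei [12] showed that their logarithmic excitation condition is sharp for least squares. Lattimore [13] showed that the log-determinant term in continuous-time confidence bounds cannot be improved in general, and Chen et al. [14] obtained large self-normalized martingales in every dimension above one. These constructions choose the regressor vector freely. In [1], the regressors are iterated integrals of one input and one output. Their log-determinant can grow quadratically with the order, a familiar effect of integrated regressors (cf. [15]). It is not clear from these works whether an input can turn this growth into actual overfitting while keeping bounded power and persistent excitation.

In this paper, we show that it can, and we locate the order at which the effect stops. Under the assumptions of Sect. 3, our results are as follows.

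- The gain of order $d$ at time $t$ is $O(\min\{d^2,t\}\log t)$, uniformly in $d$. Hence the criterion needs no upper bound on the order if $\sqrt t\log t\ll\xi(t)\ll t$ (Theorem 3).
- For every non-explosive plant and $3\le d=o(\sqrt t)$, with $d$ at least the true input order, a feedback produces a gain of order $d^2\log(t/d^2)$ infinitely often (Theorem 6). Hence $1/2$ is the critical exponent for an unrestricted search (Corollary 7).
- For one sensor, no autoregressive part, bounded average power and fixed $d$, the constant in this lower bound is exact (Theorem 9).

The construction borrows two ideas. Cancelling the current least squares prediction is the self-tuning mechanism behind lower bounds such as [13, 14]. That unstable modes generate information at a rate equal to the sum of their growth rates is known from feedback communication [16]. The new step is to realize about $d/2$ such modes inside the integrator chain, while the remaining integrators hide their growth from the input.

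Section 2 formulates the problem. Section 3 contains the main results, Sect. 4 gives an example, and Sect. 5 concludes.

## 2 Problem formulation

### 2.1 Some notations and preliminaries

We write $|\cdot|$ for the Euclidean norm of a vector or of the coefficients of a polynomial. We write $\|\cdot\|$ for the $L^2$ norm on the interval in question and for operator norms. Constants $C$ may change from line to line.

Let $Sf(t)=\int_0^tf(s)ds$. On $L^2[0,t]$, $S$ is injective and $\|S^k\|\le t^k/k!$. Thus a polynomial $B(S)$ is injective if $B\ne0$ and invertible if $B(0)\neq0$. Its transfer function is $B(1/\lambda)$. If the transfer function of a causal filter is bounded and analytic in $\operatorname{Re}\lambda>0$, its supremum on the imaginary axis bounds the norm of the filter on every $L^2[0,t]$.

Let $v_1,\dots,v_N$ be independent standard Wiener processes with respect to $\{\mathcal F_t\}$. Let $w_j:[0,t]\to[0,1]$ be deterministic weights. For a progressively measurable $g=(g_1,\dots,g_N)$ with square integrable paths, put
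$$\|g\|_w^2=\sum_j\int_0^tw_jg_j^2\,ds,\qquad L(g)=2\sum_j\int_0^tw_jg_j\,dv_j-\|g\|_w^2 .$$
For finite combinations of such processes with random coefficients, the stochastic integral is defined by linearity. Note that
$$L(g)=2L(g/2)-\tfrac12\|g\|_w^2.\tag{1}$$

The following lemma is the standard method of mixtures [17].

**Lemma 1** *Let $\{\psi_k\}$ be countably many such processes. With probability at least $1-\delta$, every finitely supported $c$ satisfies*
$$L\Big(\sum_kc_k\psi_k\Big)\le|c|^2+\sum_k\log(1+\|\psi_k\|_w^2)+2\log(1/\delta).$$

*Proof* Since $w_j^2\le w_j$, we have $Ee^{L(g)/2}\le1$. For a finite family with Gram matrix $V$, integrate over $c\sim N(0,I)$. This shows that $\det(I+V)^{-1/2}\exp\{\frac12\sup_c[L(\sum c_k\psi_k)-|c|^2]\}$ has mean at most one. Now apply the inequalities of Markov and Hadamard. With the full series on the right side, the exceptional events increase with the finite family, so we may pass to the limit. □

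### 2.2 Problem formulation

As in [1], sensor $i\in\{1,\dots,N\}$ observes
$$y_i=\sum_{k=1}^{\bar p}a_kS^ky_i+\sum_{k=1}^{\bar q}b_kS^ku_i+v_i,\qquad a_{\bar p}\ne0,\quad b_{\bar q}\ne0,\tag{2}$$
where $u_i$ is progressively measurable and either order may be zero. The plant is called *non-explosive* if $\lambda^{\bar p}-\sum_ka_k\lambda^{\bar p-k}$ has no zero with positive real part.

The regressor of order $(p,q)$ is $\phi_i=(y_i,\dots,S^{p-1}y_i,u_i,\dots,S^{q-1}u_i)^T$. The true parameter is $\bar\theta$, and vectors of different orders are compared after padding with zeros. Put $\bar d=\bar p+\bar q$.

The sensors exchange data at deterministic instants $0=t_0<t_1<\cdots$ through a matrix $\mathcal A$, and $a_{ij}^{(l)}$ denotes an entry of $\mathcal A^l$. At time $t_n$, sensor $i$ has the weights $w_j(s)=a_{ij}^{(n-k)}$ for $s\in[t_k,t_{k+1})$. Its loss is
$$J_{n,i}(\theta)=\sum_j\int_0^{t_n}w_j\big[(\theta^T\phi_j)^2ds-2\theta^T\phi_j\,dy_j\big].$$
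This is the loss of [1] without the formal term $\int(dy/ds)^2ds$, which depends on neither the parameter nor the order.

---
**Algorithm 1** (the order estimator of [1], with search bound $U_n\in\mathbb N\cup\{\infty\}$)

**Step 1:** Run diffusion least squares from $\theta_0=0$ and $P_0=I$. At time $t_n$ this gives the minimizer $\hat\theta_{n,i}(p,q)$ of $J_{n,i}(\theta)+|\theta|^2$ in the model of order $(p,q)$.

**Step 2:** With $\xi>0$, choose $(p_{n,i},q_{n,i})$ to minimize
$$F_{n,i}(p,q)=J_{n,i}(\hat\theta_{n,i}(p,q))+(p+q)\xi(t_n),\qquad 0\le p,q\le U_n.$$

---

Define the *gain* of order $(p,q)$ by $G_{n,i}(p,q)=J_{n,i}(\bar\theta)-J_{n,i}(\hat\theta_{n,i}(p,q))$. By (2), $J_{n,i}(\bar\theta)-J_{n,i}(\bar\theta+\eta)=L(\eta^T\phi)$. Hence, whenever $\bar\theta+\eta$ belongs to the model of order $(p,q)$,
$$G_{n,i}(p,q)\ge L(\eta^T\phi)-|\bar\theta+\eta|^2.\tag{3}$$

## 3 Convergence and divergence analysis of Algorithm 1

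We use the following assumptions.

**Assumption 1** $\mathcal A$ is symmetric and stochastic, with a positive diagonal and a connected graph. Moreover, $0<\inf_n(t_{n+1}-t_n)\le\sup_n(t_{n+1}-t_n)<\infty$.

**Assumption 2** For some constant $r>0$, $\sum_j\int_0^t(u_j^2+y_j^2)ds=O(t^r)$ a.s.

**Assumption 3** (Cooperative persistent excitation) For each fixed order,
$$\liminf_{t\to\infty}t^{-1}\lambda_{\min}\Big(\sum_j\int_0^t\phi_j\phi_j^Tds\Big)>0\quad\text{a.s.}$$

**Remark 1** Assumption 1 implies that $a_{ij}^{(l)}\to1/N$ geometrically. Under Assumptions 1–3, the excitation condition of [1] holds for any fixed bounds exactly when $\log t\ll\xi(t)\ll t$.

### 3.1 A sufficient penalty

We first show that the gain stops growing quadratically at order $\sqrt t$.

**Lemma 2** *Let Assumptions 1 and 2 hold, and write $t=t_n$. For each $R>0$ there is $C=C(R,r,N)$ such that, almost surely, for all large $n$, all $i$, all $d\ge1$ and all $\eta$ of order $(d,d)$,*
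$$L(\eta^T\phi)\le t^{-R}|\eta|^2+C\min\{d^2,t\}\log t.\tag{4}$$
*There is also $C'=C'(r,N,\bar p,\bar q)$ such that, almost surely, for all large $n$ and all $i,p,q$,*
$$G_{n,i}(p,q)\le C'\min\{d^2,t\}\log t,\qquad d=\max\{p,q,\bar p,\bar q,1\}.\tag{5}$$

*Proof* Apply Lemma 1 to the $2d$ regressors multiplied by $t^{R/2}$, with $\delta=(nd)^{-2}$. Their squared norms are eventually at most $t^{R+2d+r+1}$. The Borel–Cantelli lemma gives (4) with $d^2$ in place of the minimum.

To obtain (4) with $t$, we change the representation of $\eta^T\phi$. Put $\ell=\log t$ and cut $[0,t]$ into blocks of length $\ell$ with left ends $s_\nu$. Let $S_0$ denote integration from the left end of the current block. Let $x$ be one of the signals $y_j,u_j$, and let $c_0,\dots,c_{d-1}$ be its coefficients in $\eta$. On block $\nu$,
$$\sum_kc_kS^kx=\sum_kc_kS_0^kx+\pi_\nu,\qquad \pi_\nu(z)=\int_0^{s_\nu}f(z-s)x(s)ds,$$
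where $\pi_\nu$ is a polynomial and
$$f(z)=\frac1{2\pi\mathrm i}\oint_{|\lambda|=2}\Big(\sum_kc_k\lambda^{-k}\Big)e^{\lambda z}d\lambda .$$

Write $f=f_++f_-$, where $f_+$ and $f_-$ are the integrals over the right and left semicircles. Put
$$\Phi(z)=\int_0^tf_+(z-s)x(s)ds,\qquad X=2|\eta|\int_0^t|x|ds.$$
The function $\Phi$ is entire and real on the real axis, and $|\Phi^{(k)}(0)|\le2^kX$. Its Taylor polynomial $\Phi_0$ of degree $\lceil22t\rceil$ therefore satisfies $|\Phi-\Phi_0|\le X$ on $|z|\le2t$. Furthermore,
$$\pi_\nu(z)-\Phi(z)=\int_0^{s_\nu}f_-(z-s)x(s)ds-\int_{s_\nu}^tf_+(z-s)x(s)ds .$$
In both terms $\operatorname{Re}\lambda(s_\nu-s)\le0$, so the modulus is at most $Xe^{2|z-s_\nu|}$. Thus the polynomial $\pi_\nu-\Phi_0$ is bounded by $2Xt^4$ on $|z-s_\nu|\le2\ell$. By Parseval's identity, its coefficient vector in powers of $(z-s_\nu)/(2\ell)$ has norm at most $2Xt^4$.

It follows that $g=\eta^T\phi$ is a finite combination of three families, none of which depends on $d$:

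1. The processes $S_0^ky$ and $S_0^ku$, $k\ge0$. Their norms are at most $t^C2^{-k}$, because $(2\ell)^k/k!\le t^2$.
2. For each sensor and block, the functions $((s-s_\nu)/(2\ell))^k$, $k\ge0$. Their norms are at most $\sqrt\ell\,2^{-k}$.
3. For each sensor $j$, a $w_j$-orthonormal basis of the polynomials of degree at most $\lceil22t\rceil$.

This representation also holds for the stochastic integrals. Indeed, $\pi_\nu$ depends only on $\eta$ and on the data up to $s_\nu$, and the Wiener integral is linear on polynomials.

The coefficients and the sums of the first two families have norm at most $t^C|\eta|$. By the triangle inequality and orthonormality, the coefficients of the third have norm at most $\|g\|_w+t^C|\eta|$. Multiply all three families by a suitable fixed power of $t$. The coefficient vector then has squared norm at most $\|g\|_w^2+t^{-R}|\eta|^2$.

Since $\sum_k\log(1+t^C4^{-k})=O(\ell^2)$, the series in Lemma 1 is
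$$O(\ell^2)+O(t/\ell)\,O(\ell^2)+O(t)\,O(\ell)=O(t\log t).$$
Apply Lemma 1 to $g/2$ with $\delta=n^{-2}$, and use (1). This proves (4).

Finally, write $G=G_{n,i}(p,q)$ and $\hat\eta=\hat\theta-\bar\theta$. Comparison with $\theta=0$ gives $|\hat\theta|^2\le G-J_{n,i}(\bar\theta)$. By (4),
$$-J_{n,i}(\bar\theta)=L(\bar\theta^T\phi)+2\|\bar\theta^T\phi\|_w^2=O(t^{r+2\bar d}).$$
Thus $|\hat\eta|^2\le2G+t^R$ eventually, with $R=r+2\bar d+1$. Substituting this into (4) yields (5). □

By (5), the minimum in Step 2 exists for all large $n$, even when $U_n=\infty$.

**Theorem 3** *Let Assumptions 1–3 hold and let $U_n\ge\max\{\bar p,\bar q\}$. There is $C_1=C_1(r,N,\bar p,\bar q)$ such that, if*
$$C_1\min\{U_n,\sqrt{t_n}\}\log t_n\le\xi(t_n)=o(t_n)$$
*for large $n$, then almost surely $(p_{n,i},q_{n,i})=(\bar p,\bar q)$ for all $i$ and all large $n$.*

*Proof* By (3), $G_{n,i}(\bar p,\bar q)\ge-|\bar\theta|^2$.

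Suppose first that $p+q>\bar d$. In (5) we have $d\le U_n$ and $d\le p+q\le(\bar d+1)(p+q-\bar d)$. Hence
$$G_{n,i}(p,q)\le C'(\bar d+1)(p+q-\bar d)\min\{U_n,\sqrt{t_n}\}\log t_n .$$
With $C_1=2C'(\bar d+1)$, all such orders eventually lose to $(\bar p,\bar q)$.

Only finitely many other orders remain, and each has $p<\bar p$ or $q<\bar q$. For these, $|\hat\eta|$ is bounded away from zero. Assumptions 1 and 3 give $\|\hat\eta^T\phi\|_w^2\ge ct_n|\hat\eta|^2$ eventually, for some random $c>0$. By (1) and (4), $G_{n,i}(p,q)\le-c't_n$ for some random $c'>0$. Since $\xi(t_n)=o(t_n)$, these orders also lose. □

### 3.2 A feedback that forces overestimation

Put
$$\kappa(d)=2\lfloor(d-1)^2/4\rfloor .$$
We construct the input in stages. A stage starts at a time $T'\ge1$ and ends at $T=t_n$. It aims at an order $d$ with $3\le d=o(\sqrt T)$. Limits below are taken as $T\to\infty$, with $T'$, the network and $\varepsilon\in(0,1/2)$ fixed. Set
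$$m=\lfloor\tfrac{d-1}2\rfloor,\quad k=d-1-m,\quad\Lambda=\log\frac T{d^2},\quad H=\frac T2,\quad h=\frac H{\sqrt\Lambda},$$
$$\sigma=\frac{(1-\varepsilon)k\Lambda}H,\quad a=\frac1{d\Lambda},\quad\Gamma=2m\sigma H=(1-\varepsilon)\kappa(d)\Lambda .$$
Then $\Lambda\to\infty$, $m\le k\le d/2$ and $\sigma/a\le\Lambda^2e^{-\Lambda}$.

Let $\Omega$ be a real skew-symmetric $m\times m$ matrix with eigenvalues $\frac{2\pi\mathrm i}h(j-\frac{m+1}2)$, $1\le j\le m$. Let $\mathbf e$ be a real unit vector whose component along each eigenvector of $\Omega$ has modulus $m^{-1/2}$. Put $M=\sigma I+\Omega$, and note that $\|\Omega\|=o(\sigma)$.

On $[H,T]$ we run an auxiliary loop, with time $s\in[0,H]$ counted from $H$:
$$\begin{aligned}&\dot x=Mx+\mathbf ef,\qquad f=f_0-\hat\zeta^Tx,\qquad f_0=\sqrt\sigma\,1_{[0,1/\sigma]},\\&d\hat\zeta=Px\,dv_1,\qquad P(s)^{-1}=\tau^{-2}I+\int_0^sxx^T,\qquad\tau=\frac1{8Hm\Lambda},\end{aligned}\tag{6}$$
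with $x(0)=\hat\zeta(0)=0$. Since $\dot P=-Pxx^TP$, the process $\hat\zeta$ has total quadratic variation at most $m\tau^2$. Hence the solution does not explode and $\hat\zeta$ is a martingale. Put
$$\zeta^*=\hat\zeta(H),\qquad g^*=(\zeta^*-\hat\zeta)^Tx,\qquad\delta=\frac1{8H\sqrt m}.$$

**Lemma 4** *For large $T$, there is an event $E$ with probability at least $1/2$, determined by the increments of $v_1$ on $[H,T]$, on which $|\zeta^*|\le\delta$ and $\|g^*\|^2\le8\Gamma$. On $E$, for the weight $w=w_1$ used by any sensor at time $T$,*
$$2\int wg^*dv_1-\int w(g^*)^2ds\ge\Gamma/N-o_P(\Gamma).\tag{7}$$

*Proof* Let $\varrho$ be the first time at which $|\hat\zeta|$ exceeds $\delta$. Doob's inequality gives $\Pr(\varrho\le H)\le m\tau^2/\delta^2=\Lambda^{-2}$.

The process $\tilde x=e^{-Ms}x$ satisfies
$$\dot{\tilde x}=e^{-Ms}\mathbf ef_0-e^{-\Omega s}\mathbf e\hat\zeta^Te^{\Omega s}\tilde x .$$
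Put $x_0=\int e^{-Ms}\mathbf ef_0ds$. Up to time $\varrho$, Gronwall's inequality gives
$$|\tilde x|\le2\sigma^{-1/2},\qquad|\tilde x(s)-x_0|\le\tfrac14(m\sigma)^{-1/2}\quad(s\ge1/\sigma).$$
Since $\|\Omega\|=o(\sigma)$ and $1-e^{-1}>1/2$, each eigencomponent of $x_0$ has modulus at least $\frac12(m\sigma)^{-1/2}$. The frequencies of $\Omega$ are orthogonal on every interval of length $h$. Therefore, on $\{\varrho>H\}$,
$$\int_{H-2h}^{H-h}xx^Tds\ge\frac{h\,e^{2\sigma(H-2h)}}{16m\sigma}I .$$

Define $Z(s)=\int_0^sx^TPx=\log\det(\tau^2P(s)^{-1})$. We have $\log(\tau^2h/(16m\sigma))=-O(\log(\sigma H))$ and $\sigma H\to\infty$. The preceding bounds thus give
$$Z(H-h)\ge(1-o(1))\Gamma\ \text{ on }\{\varrho>H\},\qquad Z(H\wedge\varrho)\le m\log(1+e^{2\sigma H})\le2\Gamma .\tag{8}$$

The conditional covariance of $\zeta^*-\hat\zeta(s)$ given the past is at most $P(s)$. So the mean of $\int_0^{H\wedge\varrho}(g^*)^2ds$ is at most $2\Gamma$. We take $E=\{\varrho>H,\ \|g^*\|^2\le8\Gamma\}$, which has probability at least $3/4-\Lambda^{-2}$.

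For deterministic $\zeta$, let $V_s(\zeta)=(\zeta-\hat\zeta)^TP^{-1}(\zeta-\hat\zeta)$. Itô's formula gives
$$2(\zeta-\hat\zeta)^Tx\,dv_1-\big((\zeta-\hat\zeta)^Tx\big)^2ds=dZ-dV_s(\zeta).$$
Both sides are polynomials in $\zeta$, so the identity also holds at $\zeta^*$.

The weight $w$ is a deterministic step function whose total variation is bounded by a constant. The covariance bound shows that $V_s(\zeta^*)$ has mean at most $m$. Summation by parts therefore gives $\int w\,dV_s(\zeta^*)=O_P(m)=o_P(\Gamma)$. Finally, $w=1/N+o(1)$ on $[0,H-h]$, because $h\to\infty$. Since $Z$ increases, (8) implies (7). □

We next realize this loop through the regressors of (2). Set $\gamma=\varepsilon/(40N)$ and $\beta=\gamma\sqrt{\Gamma/T}$. Let $D$ be the delay by $T'$, and define
$$B_\zeta(S)=\beta(1+aS)^k\det\big(I-S(M-\mathbf e\zeta^T)\big),\qquad W=\Big(\frac{1-D}{1-e^{-aT'}D}\Big)^{d-1}.$$
The polynomial $B_\zeta$ has degree at most $d-1$ and is affine in $\zeta$. The filter $W$ is the identity plus terms delayed by at least $T'$.

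**Lemma 5** *For large $T$ and all $|\zeta|\le1/H$, we have $|B_\zeta|\le1$ and*
$$\|B_\zeta(S)^{-1}\|_{L^2[0,H]}\le2/\beta,\qquad\|W\|\le\sqrt2,\qquad\|B_\zeta(S)W\|\le\sqrt2\beta .$$

*Proof* The eigenvalues $\mu_j$ of $M-\mathbf e\zeta^T$ satisfy $|\mu_j|\le(1+\varepsilon/2)\sigma=o(a)$. Hence $|B_\zeta|\le\beta(1+a)^{d-1}\to0$. For real $\omega$,
$$|B_\zeta(1/\mathrm i\omega)|^2=\beta^2(1+a^2/\omega^2)^k\prod_j|1+\mu_j^2/\omega^2| .\tag{9}$$
Also,
$$\Big|\frac{1-e^{-\mathrm i\omega T'}}{1-e^{-aT'-\mathrm i\omega T'}}\Big|^2=\frac{e^{aT'}\sin^2(\omega T'/2)}{\sinh^2(aT'/2)+\sin^2(\omega T'/2)}\le\frac{e^{aT'}\omega^2}{a^2+\omega^2}.$$
The zero of $W$ at $\lambda=0$ cancels the pole of $B_\zeta(1/\lambda)$. Since $da\to0$, the last two bounds of the lemma follow.

The transfer function of $\beta B_\zeta(S)^{-1}$ is
$$K(\lambda)=\Big(\frac\lambda{\lambda+a}\Big)^k\prod_j\frac\lambda{\lambda-\mu_j}.$$
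Put $\rho=(1+\varepsilon)\sigma$. On $\rho\le|\lambda|\le2\rho$,
$$|K|\le(4\rho/a)^k(4/\varepsilon)^m\le\Delta:=(32\Lambda^2e^{-\Lambda}/\varepsilon)^k.$$
Because $\rho H=(1-\varepsilon^2)k\Lambda$, we have $\Delta e^{\rho H}\to0$.

Write $K=K_1+K_2$, where $K_2$ is the sum of the principal parts at the $\mu_j$. The kernel of $K_2$ is $\frac1{2\pi\mathrm i}\oint_{|\lambda|=\rho}K(\lambda)e^{\lambda s}d\lambda$. So its norm on $L^2[0,H]$ is at most $\Delta e^{\rho H}$. Cauchy's formula also gives $|K_2|\le\Delta$ on $|\lambda|\ge2\rho$.

The only pole of $K_1$ is $-a$. By the maximum principle, $|K_1|\le2\Delta$ on $|\lambda|\le2\rho$. For $|\omega|\ge2\rho$, (9) and $a^2\ge2\rho^2$ give
$$|K(\mathrm i\omega)|^2\le[(1+a^2/\omega^2)(1-\rho^2/\omega^2)]^{-m}\le1.$$
Thus $\|\beta B_\zeta(S)^{-1}\|\le1+\Delta+\Delta e^{\rho H}\le2$. □

We can now state the lower bound.

**Theorem 6** *Let Assumption 1 hold and let the plant be non-explosive. Let $\mathcal N$ be an infinite set of indices along which $\max\{3,\bar q\}\le d_n=o(\sqrt{t_n})$, and let $\varepsilon\in(0,1/2)$. There are inputs with the following properties.*

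1. *$u_2=\dots=u_N=0$, and $u_1$ is a causal function of $y_1$ and independent random signs. This function may depend on the plant.*
2. *$\int_0^tu_1^2ds\le Ct$ for all $t$, with $C$ deterministic.*
3. *Assumptions 2 and 3 hold, with $r$ depending only on the plant.*
4. *Almost surely, for infinitely many $n\in\mathcal N$ and all $i$,*
$$G_{n,i}(\bar p,d_n)\ge\frac{(1-\varepsilon)^2}N\,\kappa(d_n)\log\frac{t_n}{d_n^2}.\tag{10}$$

*Proof* **The input.** Let $\chi(s)=\chi_l$ on $[l,l+1)$, where the $\chi_l$ are independent fair signs, independent of the noises. Start with $u_1=\chi$ on $[0,T_0]$, where $T_0\ge1$.

Suppose that $u_1$ has been defined up to $T'=T_{\nu-1}$, with $\|u_1\|^2\le C_0T'$ and $C_0=(2+6/\gamma)^2$. Choose $T=T_\nu=t_n\ge8T'$ with $n\in\mathcal N$ large, and put $d=d_n$. Let $u^0$ equal $u_1$ before $T'$ and $\chi$ on $[T',T]$. For large $T$ we have $\|u^0\|^2\le2T$.

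With $f$ from (6), let $u^*=B_0(S)^{-1}f$ on $[H,T]$ and $u^*=0$ before $H$. Switch $u^*$ off if its energy reaches $36T/\gamma^2$. Define
$$u_1=Wu^0+u^*\quad\text{on }[0,T].$$
This leaves $u_1$ unchanged before $T'$. Property 1 holds because $v_1$ can be recovered causally from $y_1$ and $u_1$ through (2).

Lemma 5 gives $\|u_1\|_{[0,T]}^2\le C_0T$, which continues the induction. For $T'\le t\le T$ it gives $\|u_1\|_{[0,t]}\le(\sqrt{2C_0}+9/\gamma)\sqrt t$. This is property 2. Assumption 2 follows because the plant is non-explosive.

**The gain.** We have $x=S(I-SM)^{-1}\mathbf ef$. The matrix determinant lemma therefore shows that, before switching off,
$$B_\zeta(S)u^*=f+\zeta^Tx=f_0+(\zeta-\hat\zeta)^Tx\qquad\text{for every }\zeta.$$
Take $\zeta=\zeta^*$. On the event $E$, Lemmas 4 and 5 give $\|u^*\|\le(2/\beta)(1+\sqrt{8\Gamma})<6\sqrt T/\gamma$. So no switching occurs on $E$, and there
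$$B_{\zeta^*}(S)u_1=g^*+g^0_{\zeta^*},\qquad g_\zeta^0=f_0+B_\zeta(S)Wu^0 .$$

For $|\zeta|\le1/H$, Lemma 5 gives $\|g_\zeta^0\|\le1+2\beta\sqrt T\le3\gamma\sqrt\Gamma$. The integral $Y(\zeta)=\int wg_\zeta^0dv_1$ is affine in $\zeta$. Its second moment is at most $9\gamma^2\Gamma$ at $0$ and at each point $e_j/H$, where $e_j$ is a coordinate vector. By the Cauchy–Schwarz inequality,
$$\sup_{|\zeta|\le\delta}|Y(\zeta)|\le|Y(0)|+\frac1{8\sqrt m}\Big(\sum_{j=1}^m|Y(e_j/H)-Y(0)|^2\Big)^{1/2}=O_P(\sqrt\Gamma).$$

Let $\eta$ have autoregressive part zero and input part equal to the coefficients of $B_{\zeta^*}$. Then $\eta^T\phi_j=0$ for $j\neq1$. By (3) and (7), on $E$,
$$G_{n,i}(\bar p,d)\ge\Gamma/N-(6\sqrt8\gamma+9\gamma^2)\Gamma-o_P(\Gamma)\ge(1-\varepsilon/2)\Gamma/N-o_P(\Gamma).$$
Choose $T_\nu$ so large that (10) holds for all $i$ on $E$, except on an event of probability $2^{-\nu}$. The events $E$ of different stages are independent and have probability at least $1/2$. The two Borel–Cantelli lemmas give property 4.

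**The excitation.** Call $[l,l+1]$ *quiet* if it lies in some $[T_{\nu-1},T_\nu/2]$. For large $t$, at least $t/4$ quiet intervals lie in $[0,t]$. On a quiet interval, $u_1-\chi_l$ is determined by the data before $l$, because $W$ minus the identity has delay at least one.

Fix an order and a unit vector $\eta$. On a quiet interval, $\eta^T\phi_1=X'+X_\eta$. Here $X'$ is determined by the earlier data, and $X_\eta$ is the zero-state response to $\chi_l$ and the new noise increments. The process $X_\eta$ is symmetric and independent of the earlier data, and its law does not depend on $l$.

It does not vanish almost surely. If it did, averaging over $\chi_l$ and using injectivity would show that the autoregressive part of $\eta$ is zero. The input part would then annihilate a nonzero constant, so it would be zero too.

By compactness, $\min\{1,\|X_\eta\|^2\}$ has mean at least $2c>0$, uniformly over unit $\eta$. Since $\max_\pm\|X'\pm X_\eta\|\ge\|X_\eta\|$, the conditional mean of $\min\{1,\|X'+X_\eta\|^2\}$ is at least $c$. Azuma's inequality gives
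$$\Pr\Big(\int_0^t(\eta^T\phi_1)^2ds<ct/8\Big)\le e^{-c't}$$
for large $t$. The Gram matrix grows at most polynomially, so a net of polynomial size on the unit sphere suffices to control its smallest eigenvalue. The Borel–Cantelli lemma along integer $t$ proves Assumption 3. □

**Corollary 7** *Let Assumption 1 hold and let the plant be non-explosive. In each case below there are inputs with properties 1–3 of Theorem 6 for which the stated failure occurs almost surely at every sensor.*

1. *If $U_n=\infty$ and $\liminf_n\xi(t_n)/\sqrt{t_n}=0$, then $\limsup_n(p_{n,i}+q_{n,i})=\infty$.*
2. *Let $0<c_0<1/2$ and $U_0\le U_n\le t_n^{1/2-c_0}$, where $U_0$ is a sufficiently large constant depending on $c_0$, $N$ and the plant. If $\xi(t_n)\le c_0U_n\log t_n/(12N)$ infinitely often, then the order estimate is wrong infinitely often.*

*Proof* Note that $\kappa(d)\ge d^2/6$ for $d\ge3$. Choose $\varepsilon$ with $(1-\varepsilon)^2\ge1/2$.

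For part 1, let $\mathcal N$ be a set along which $\xi(t_n)=o(\sqrt{t_n})$, and take $d_n=\lceil\max\{\xi(t_n),\log t_n\}\rceil$. The right side of (10) dominates $d_n^2$. It therefore dominates both the penalty $(\bar p+d_n)\xi(t_n)$ and the gain $O(\log t_n)$ of every fixed order.

For part 2, take $d_n=U_n$ along the indices where the bound on $\xi$ holds. By (5) and (10), infinitely often
$$F_{n,i}(\bar p,\bar q)-F_{n,i}(\bar p,U_n)\ge\Big(\frac{c_0U_n^2}{12N}-C'(\bar d+1)^2\Big)\log t_n>0.\qquad\square$$

**Remark 2** For $\xi(t)=t^\alpha$ with $0<\alpha<1/2$, the input in part 1 satisfies the excitation condition of [1] for every fixed pair of bounds. The failure is thus caused by removing the bound. The effect has no counterpart for lagged regressors of polynomial growth, for which the series in Lemma 1 is only $O(d\log t)$.

### 3.3 The exact constant

We now show that $\kappa(d)$ cannot be increased. The proof counts the polynomials that can nearly annihilate an input.

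**Lemma 8** *Fix $m\ge0$ and put $Q=\log T$. For large $T$ there is a finite set $\mathcal B_T$ of real polynomials of degree at most $m$, with*
$$\log\#\mathcal B_T\le\lfloor m^2/4\rfloor\log T+O(\log\log T),$$
*that has the following property. Let $t\le T$, $u\in L^2[0,t]$, and let $B$ be a real polynomial of degree at most $m$. If*
$$\|u\|\le Q\sqrt T,\qquad|B|\le Q/\sqrt T,\qquad\|B(S)u\|\le Q,$$
*then $\|(B-B')(S)u\|\le2$ for some $B'\in\mathcal B_T$.*

*Proof* We write $\lesssim$ for an inequality up to a fixed power of $Q$. Change $B(0)$ by at most $1/(Q\sqrt T)$ so that $|B(0)|\ge1/(Q\sqrt T)$. This changes $B(S)u$ by at most one in norm. Now
$$B(z)=B(0)\prod_{j=1}^m(1-\mu_jz),\qquad|\mu_j|\lesssim1.$$
Put
$$r_j=\max\{|\mu_j|,1/T\},\qquad K_j=\prod_l\max\{1,r_l/r_j\},\qquad B_j=B/(1-\mu_jz).$$
We claim that
$$\|r_jSB_j(S)u\|\lesssim K_j.\tag{11}$$

If $|\mu_j|\le1/T$, this follows from $\|T^{-1}S(1-\mu_jS)^{-1}\|\le e$. Otherwise, polynomial division gives
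$$r_jz(1+r_jz)^m=(1-\mu_jz)R(r_jz)+c,$$
where $R$ has degree at most $m$. Since $|\mu_j|=r_j$, both $|R|$ and $|c|$ are bounded in terms of $m$. Thus
$$r_jSB_j(S)u=(1+r_jS)^{-m}\big[R(r_jS)B(S)u+cB_j(S)u\big].$$
The operators $(r_jS)^l(1+r_jS)^{-m}$, $0\le l\le m$, are contractions. As a polynomial in $r_jz$, $B_j$ has coefficients of total modulus at most $2^m|B(0)|K_j$. Since $|B(0)|\,\|u\|\lesssim1$, (11) follows. The argument also applies to complex polynomials.

By (11), moving $\mu_j$ by at most $\epsilon r_j/K_j$ changes $B(S)u$ by an amount $\lesssim\epsilon$. Round the roots to this precision one at a time, with conjugate roots rounded to conjugate values. Then round $B(0)$ to relative precision $\epsilon$. During this process, the $r_j$ and $K_j$ change only by bounded factors. If $\epsilon$ is a sufficiently large negative power of $Q$, the total error is at most one.

It remains to count the rounded polynomials. Fix the pattern of real and conjugate roots and the dyadic size of each $r_j$. There are $\lesssim1$ such choices, and $\lesssim1$ rounded values of $B(0)$. A real root then has $O(K_j/\epsilon)$ rounded values, and a conjugate pair has $O(K_j^2/\epsilon^2)$. The number of polynomials for each choice is therefore
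$$\lesssim\prod_jK_j=\exp\sum_{j<l}|\log r_j-\log r_l| .$$
The numbers $\log r_j$ lie in an interval of length $\log T+O(\log Q)$. By convexity, the sum is largest when they all lie at its endpoints. It is then at most $\lfloor m^2/4\rfloor$ times that length. □

**Theorem 9** *Let Assumption 1 hold with $N=1$, let $\bar p=0$, and fix $d\ge\max\{1,\bar q\}$. Suppose that $\int_0^tu_1^2ds=O(t)$ a.s. and that Assumption 3 holds at order $(0,d)$. Then*
$$\limsup_{n\to\infty}\frac{G_{n,1}(0,d)}{\log t_n}\le\kappa(d)\quad\text{a.s.}$$
*No smaller constant is valid for all such inputs.*

*Proof* Let $t=t_n$, and let $T$ be the power of two with $T/2<t\le T$. Let $B$ maximize the quadratic function $L(B(S)u_1)$ over polynomials of degree at most $d-1$. Then
$$G_{n,1}(0,d)\le L(B(S)u_1)=\|B(S)u_1\|^2.$$
By (4) and the excitation, this is $O(\log t)$, and $|B|^2=O(t^{-1}\log t)$. So Lemma 8 eventually applies with $m=d-1$. For the resulting $B'$,
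$$L(B(S)u_1)=L(B'(S)u_1)+\|(B-B')(S)u_1\|^2\le L(B'(S)u_1)+4.$$

For each fixed $B'$, $e^{L(B'(S)u_1)/2}$ is a nonnegative local martingale in $t$. By the maximal inequality, outside an event of probability $(\log T)^{-2}$,
$$L(B'(S)u_1)\le2\log\#\mathcal B_T+4\log\log T$$
for all $t$ and all $B'\in\mathcal B_T$. These probabilities are summable over powers of two, which proves the bound.

For $d\ge3$, sharpness follows from Theorem 6 with $d_n=d$ and $\varepsilon$ arbitrarily small. For $d\le2$, we have $\kappa(d)=0$, and sharpness follows from (3). □

## 4 An example

**Example 1** Take one sensor and the plant
$$y=b_1Su+b_2S^2u+v,\qquad b_2\neq0.$$
Search only over $p=0$ and $q\le3$, with $\xi(t)=c\log t$. Consider all persistently exciting inputs of bounded average power.

Underestimation is excluded as in the proof of Theorem 3. By (3) and Theorem 9, $G_{n,1}(0,2)=o(\log t_n)$, while the worst-case growth rate of $G_{n,1}(0,3)$ is $2\log t_n$. The estimator is therefore strongly consistent for all these inputs if $c>2$. If $c<2$, one of them makes it choose order 3 infinitely often, almost surely. In particular, both BIC ($c=1$) and the Hannan–Quinn criterion fail.

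The same argument gives the critical constant for any $\bar q\le2$ and any fixed bound $U\ge3$, namely
$$\max_{\bar q<d\le U}\frac{\kappa(d)}{d-\bar q}.$$

## 5 Concluding remarks

In this paper, we bounded from both sides the penalty that the criterion of [1] needs under feedback. For a sufficiently large fixed search bound, persistent excitation and bounded power do not permit any improvement in the order of the logarithmic penalty. The search bound itself can be removed, but the critical exponent of $\xi$ then rises from $0$ to $1/2$.

Two questions remain open. For an unrestricted search, our necessary and sufficient conditions differ by a factor $\log t$, so the case $\xi(t)=\sqrt t$ is not decided. The constant $\kappa(d)/N$ is a lower bound for every network under Assumption 1 and every non-explosive plant, but we proved it exact only for one sensor without an autoregressive part.

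## References

1. Zhu, X., Liu, Z., & Hu, X. (2024). Distributed order estimation for continuous-time stochastic systems. *Control Theory and Technology*, 22.
2. Zhu, X., & Liu, Z. (2023). Distributed least squares algorithm for continuous-time stochastic systems under cooperative excitation condition. arXiv:2309.02799.
3. Hannan, E. J., & Quinn, B. G. (1979). The determination of the order of an autoregression. *Journal of the Royal Statistical Society B*, 41, 190–195.
4. Schwarz, G. (1978). Estimating the dimension of a model. *The Annals of Statistics*, 6, 461–464.
5. Chen, H., & Guo, L. (1987). Consistent estimation of the order of stochastic control systems. *IEEE Transactions on Automatic Control*, 32, 531–535.
6. Pötscher, B. M. (1989). Model selection under nonstationarity: Autoregressive models and stochastic linear regression models. *The Annals of Statistics*, 17, 1257–1274.
7. Nielsen, B. (2006). Order determination in general vector autoregressions. In *Time series and related topics* (pp. 93–112). Institute of Mathematical Statistics.
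8. Huang, D., & Guo, L. (1990). Estimation of nonstationary ARMAX models based on the Hannan–Rissanen method. *The Annals of Statistics*, 18, 1729–1756.
9. Gan, D., & Liu, Z. (2022). Distributed order estimation of ARX model under cooperative excitation condition. *SIAM Journal on Control and Optimization*, 60, 1519–1545.
10. van Handel, R. (2011). On the minimal penalty for Markov order estimation. *Probability Theory and Related Fields*, 150, 709–738.
11. Gassiat, E., & van Handel, R. (2013). Consistent order estimation and minimal penalties. *IEEE Transactions on Information Theory*, 59, 1115–1128.
12. Lai, T. L., & Wei, C. Z. (1982). Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *The Annals of Statistics*, 10, 154–166.
13. Lattimore, T. (2023). A lower bound for linear and kernel regression with adaptive covariates. *Proceedings of Machine Learning Research*, 195, 2095–2113.
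14. Chen, F., Qian, J., Rakhlin, A., & Zhivotovskiy, N. (2026). Self-normalized martingales and uniform regret bounds for linear regression. arXiv:2605.01628.
15. Wei, C. Z. (1992). On predictive least squares principles. *The Annals of Statistics*, 20, 1–42.
16. Elia, N. (2004). When Bode meets Shannon: Control-oriented feedback communication schemes. *IEEE Transactions on Automatic Control*, 49, 1477–1488.
17. de la Peña, V. H., Lai, T. L., & Shao, Q.-M. (2009). *Self-normalized processes*. Springer.
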